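# EXPONENTIALLY ACCURATE BOOTSTRAP CONFIDENCE LIMITS FOR ROBUST ESTIMATES WITH BOUNDED ANALYTIC SCORES

Claude

*Autonomous unpublished manuscript*

We study how accurate confidence limits based on a robust regression estimate can be. We consider estimates defined by a bounded analytic estimating equation, under nondegeneracy and exponential consistency conditions, and bootstrap the studentized estimate with complex weights. The resulting randomized limits agree to first order with the usual ones. Their coverage error is at most $Ce^{-cn}$, uniformly in the level and in the distribution. One level of resampling with about $n\log n$ replicates suffices, and neither symmetry nor Cramér's condition is needed. The result applies to MM-estimates with Welsch's loss, an estimated S-scale and bounded explanatory variables, over sufficiently small contamination neighborhoods. The limits keep the breakdown point of the estimate. On such neighborhoods of the normal regression model we also prove that no consistent confidence limit has uniform coverage error below $e^{-Cn}$. The optimal coverage error in that problem is therefore $\exp(-\Theta(n))$.

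*AMS subject classifications.* 62F35, 62F40, 62G15, 62G20, 62J05.

*Key words and phrases.* MM-estimates, coverage error, weighted bootstrap, breakdown point.

## 1. Introduction

Salibian-Barrera and Zamar (2002) showed how to bootstrap MM-estimates of regression [Yohai (1987)] without repeating the nonconvex minimization that defines them. Their fast bootstrap applies a linear correction to a reweighted fit and accounts for the variability of the auxiliary scale, so it remains consistent under asymmetric contamination. Omelka and Salibian-Barrera (2010) proved that the underlying normal approximation holds uniformly over contamination neighborhoods of restricted size and leverage.

These results give no rate for the *coverage error*, the absolute difference between the actual and nominal levels of a confidence limit. The general theory of the bootstrap gives polynomial rates. Studentizing reduces the one-sided error from $O(n^{-1/2})$ to $O(n^{-1})$ [Hall (1992); see Lahiri (1992) for regression M-estimates]. This order can be reached with little computation [Andrews (2002), He, Lam and Yan (2026)], and saddlepoint tests have relative error $O(n^{-1})$ [Robinson, Ronchetti and Young (2003)]. Each iteration of the bootstrap gains a further factor $n^{-1/2}$ [Beran (1987), Hall and Martin (1988)]. Three difficulties stand in the way of doing better.

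- *Nested resampling.* The cost of the iterated bootstrap is multiplied by the number of replicates at each iteration, and any fixed number of iterations guarantees only a polynomial rate.
- *Discreteness.* The Edgeworth expansions behind these methods require Cramér's condition or a substitute for it.
- *Nuisance parameters.* For the mean of a bounded variable there are intervals of efficient length that never undercover [Romano and Wolf (2000), Martinez-Taboada and Ramdas (2026)], and randomized ones with exact coverage [*Leave-one-out testing by betting* (2026)]. Derumigny, Girard and Guyonvarch (2025) control undercoverage in least squares regression. The exact construction concerns a linear functional of the distribution. An MM coefficient depends on the distribution nonlinearly, through the scale and the other coefficients.

We show that for bounded analytic scores a single level of resampling is more accurate than any power of $n$. Under conditions A1–A3 below, our randomized limits have coverage error at most $Ce^{-cn}$ and equal the usual limits up to $o_P(n^{-1/2})$ (Theorem 1). The conditions hold for MM-estimates with Welsch's loss and bounded explanatory variables on small contamination neighborhoods. They also hold in the smooth function model with bounded data and an analytic function. For these MM-estimates near the normal model, the exponential order cannot be improved by any consistent method (Theorem 2). We know of no earlier exponential bound on the coverage error of first-order efficient limits for such estimates.

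The method uses complex weights $W$ with $EW=1$ and $EW^j=0$ for $j\ge2$. With these weights, linearizing in one observation is exact on average. It follows that an entire function of the studentized replicate, if it does not grow too fast, has a known expectation up to an exponentially small error. Given the data, averaging over the weights approximately *undoes* a convolution with the normal density. We start from a normal density that has been slightly smoothed, and the average turns it into a narrow bump located at the ordinary studentized statistic. A draw from this bump is then almost exactly pivotal. The main work is to obtain positivity and monotonicity outside an event of exponentially small probability.

Several ingredients have precedents. Randomly weighted estimating equations are studied by Chatterjee and Bose (2005). Stefanski (1989) used imaginary noise to estimate analytic functions of a normal mean without bias, and Stefanski and Carroll (1990) used band-limited kernels for deconvolution. The moment sequence $1,1,0,0,\dots$ is the singleton umbra of Di Nardo and Senato (2006). Bias reduction to high order by iterated resampling appears in Koltchinskii and Zhilova (2021) and Schäfer (2024). We also use Lindeberg's replacement argument and mixture importance sampling [Hesterberg (1995)]. Analytic continuation of power functions, which gives our lower bound, goes back to Linnik (1968).

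Section 2 fixes notation, Section 3 describes the method and Section 4 gives examples. Accuracy and optimality are treated in Section 5, and robustness in Section 6. Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Definitions and notation

Let $Z_1,\dots,Z_n$ be independent with common distribution $H$, which belongs to a class $\mathcal H$ of distributions on a space $\mathcal Z$. Let $\psi(z,\mathbf t)\in\mathbb C^d$ be measurable in $z$, holomorphic in $\mathbf t$ on an open set $\Omega\subset\mathbb C^d$, and real for real $\mathbf t$. The dimension $d$ is fixed. The parameter $\tau=\tau(H)\in\mathbb R^d$ satisfies $E_H\psi(Z,\tau)=0$, and $\hat\tau$ is its estimate. We want confidence limits for $\theta=\theta(H)=\mathbf e'\tau$, where $\mathbf e$ is a real unit vector.

A prime on a vector or matrix denotes transposition without conjugation, and $|\cdot|$ is the Euclidean norm. The asymptotic variance of $\hat\theta=\mathbf e'\hat\tau$ is

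$$
\gamma^2=\mathbf e'J^{-1}\Sigma\,(J^{-1})'\mathbf e,\qquad J=E_H\nabla\psi(Z,\tau),\qquad \Sigma=E_H(\psi\psi')(Z,\tau). \tag{2.1}
$$

Sample averages at $\hat\tau$ give $\hat J$, $\hat\Sigma$ and $\hat\gamma$. We assume that the following hold for every $H\in\mathcal H$, with constants $K\ge1$, $C_\eta$ and $c_\eta>0$ that do not depend on $H$.

A1. The complex ball $|\mathbf t-\tau|<1/K$ lies in $\Omega$, and on it $|\psi(z,\mathbf t)|\le K$ for all $z$.

A2. $\|J^{-1}\|\le K$ and $\gamma\ge1/K$.

A3. For each $\eta>0$, with probability at least $1-C_\eta e^{-c_\eta n}$, the estimate $\hat\tau$ is a real solution of $\sum_i\psi(Z_i,\mathbf t)=0$ and $|\hat\tau-\tau|\le\eta$.

In regression we take $z=(y,\mathbf x)$, where $\mathbf x\in\mathbb R^p$ has first coordinate 1, and $\mathcal Z=\{|\mathbf x|\le\kappa\}$. The response is unrestricted. We use Welsch's loss functions

$$
\rho_j(u)=1-\exp(-u^2/c_j^2),\qquad j=0,1,\quad 0<c_0<c_1 .
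$$

Fix $0<b\le1/2$ and put $L_j(\beta,\sigma;H)=E_H\rho_j((y-\mathbf x'\beta)/\sigma)$. The S-scale [Rousseeuw and Yohai (1984)] is

$$
\sigma(H)=\inf\{\sigma>0:\ \inf_\beta L_0(\beta,\sigma;H)\le b\}.
$$

The S- and MM-functionals $\tilde\beta(H)$ and $\beta(H)$ minimize $L_0$ and $L_1$, respectively, at this scale. The estimates are their values at the empirical distribution. Here $\tau=(\beta,\sigma,\tilde\beta)$, the parameter $\theta$ is a coordinate of $\beta$, and

$$
\psi(z,\tau)=\Big(\rho_1'\Big(\frac{y-\mathbf x'\beta}{\sigma}\Big)\mathbf x,\ \ \rho_0\Big(\frac{y-\mathbf x'\tilde\beta}{\sigma}\Big)-b,\ \ \rho_0'\Big(\frac{y-\mathbf x'\tilde\beta}{\sigma}\Big)\mathbf x\Big), \tag{2.2}
$$

with $\Omega=\{\operatorname{Re}\sigma>0\}$. As in Salibian-Barrera and Zamar (2002), the target is the limit of the estimate under the actual distribution $H$.

## 3. The complex bootstrap

The method has a bandwidth $U=U_n\ge1$ and uses $B$ replicates, where

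$$
U\to\infty,\qquad U^5=o(\log n),\qquad B=\lceil m\,e^{U^5}\rceil,\qquad \log n\le m\le n. \tag{3.1}
$$

The number $m$ determines the accuracy. For example, $U=(\log\log n)^{1/5}$ gives $B=\lceil m\log n\rceil$.

*The weights.* Let $W=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi)$. Then $EW=1$ and $EW^j=0$ for $j\ge2$. Hence

$$
EF(W)=F(0)+F'(0) \tag{3.2}
$$

for every $F$ holomorphic on $|w|<3$. Let $\mathbf W=(W_1,\dots,W_n)$ consist of independent copies of $W$, independent of the data. We write $E_*$ for expectation over $\mathbf W$ with the data fixed.

*One replicate.* Starting from $\hat\tau$, apply $\lceil\log_2n\rceil$ Newton steps to

$$
\sum_{i=1}^nW_i\,\psi(Z_i,\mathbf t)=0.
$$

Call the result $\tau^W$ and put $\theta^W=\mathbf e'\tau^W$. Compute $(\gamma^W)^2$ from (2.1), with expectations replaced by the averages $n^{-1}\sum_iW_i(\cdot)$ at $\tau^W$, and take the principal square root. If some step is undefined, or if either of the inequalities

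$$
|\theta^W-\hat\theta|\le\hat\gamma,\qquad |(\gamma^W/\hat\gamma)^2-1|\le1/2 \tag{3.3}
$$

fails, reset $(\theta^W,\gamma^W)=(\hat\theta,\hat\gamma)$. For a candidate value $t$ of $\theta$, put

$$
s=s(t)=\sqrt n\,(t-\hat\theta)/\hat\gamma,\qquad T_W(t)=\sqrt n\,(t-\theta^W)/\gamma^W .
$$

*Drawing the replicates.* Let $S=S(\mathbf W)\in\mathbb R^D$ list the real and imaginary parts of the entries of

$$
n^{-1/2}\sum_{i=1}^n(W_i-1)\,(\psi,\nabla\psi,\psi\psi')(Z_i,\hat\tau).
$$

Draw $B$ independent weight vectors from the distribution whose density, relative to the law of $\mathbf W$, is

$$
\ell=\frac1{2D}\sum_{j=1}^D\sum_{\pm}\frac{\exp(\pm U^2S_j)}{E_*\exp(\pm U^2S_j)}. \tag{3.4}
$$

This is a mixture of $2D$ product distributions. Denote by $T_\nu(t)$ and $\ell_\nu$ the values of $T_W(t)$ and $\ell$ in the $\nu$th draw.

*The confidence limits.* Define

$$
k(v)=\frac1{2\pi}\int_{-U}^Ue^{-\mathrm iuv}\Big(1-\frac{|u|}U\Big)^3du,\qquad
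g(v)=\frac1{2\pi}\int_{-U}^Ue^{-\mathrm iuv-u^2/2}\Big(1-\frac{|u|}U\Big)^3du .
$$

Then $k(v)=Uk_1(Uv)$, where $k_1(v)=3(v^2-2+2\cos v)/(\pi v^4)$. Thus $k$ is a probability density, and for an absolute constant $c>0$,

$$
k(v)\ge \frac{c}{U(1+|v|)^2}. \tag{3.5}
$$

The function $g$ is entire. On the real line it is the convolution of $k$ with the standard normal density. With $\Lambda$ the logistic distribution function, set

$$
p_t(v)=g(v-s)+\frac1B\sum_{\nu=1}^B\frac{\operatorname{Re}g(v-T_\nu(t))-g(v-s)}{\ell_\nu}, \tag{3.6}
$$

$$
M(t,a)=\int\Lambda\big(U(a-\operatorname{asinh}v)\big)p_t(v)\,dv,\qquad
M_0(a)=\int\Lambda\big(U(a-\operatorname{asinh}v)\big)g(v)\,dv .
$$

The function $p_t$ may have negative parts when $|s|$ is close to $\sqrt n$. The logistic smoothing removes their effect. Note that $M_0$ is a known continuous distribution function.

Let $I=[\hat\theta-\hat R,\hat\theta+\hat R)$, where $\hat R=\min(\hat\gamma,1)$. Call $M$ *proper* if, for $t\in I$, it is strictly decreasing in $t$ and is a strictly increasing distribution function in $a$. In that case draw an independent uniform variable $V$ on $(0,1)$, solve $M(t,\hat a(t))=V$, and put

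$$
\hat C(t)=M_0(\hat a(t)),\qquad t\in I.
$$

Set $\hat C=0$ to the left of $I$ and $\hat C=1$ to its right. If $M$ is undefined or not proper, let $\hat C$ be the distribution function of a point mass at $\hat\theta$. In all cases $\hat C$ is a distribution function. Our confidence limits are its quantiles

$$
\hat q_\alpha=\inf\{t:\hat C(t)\ge\alpha\},\qquad 0<\alpha<1 .
$$

REMARK 1. The global minimization that defines $\hat\tau$ is done once. Each Newton step consists of a weighted sum and a $d\times d$ linear system, so all the refits together take $O(Bn\log n)$ operations. The rest of the method involves only one-dimensional integrals and monotone scalar equations, which we assume are handled exactly.

## 4. Examples

**4.1. MM-regression under contamination.** Call a distribution $H_0$ on $\{|\mathbf x|\le\kappa\}$ *nondegenerate* if it has the following properties.

1. $0<\sigma(H_0)<\infty$, and $\inf_\beta L_0(\beta,\sigma;H_0)-b$ is positive for smaller $\sigma$ and negative for larger $\sigma$.
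2. Each $L_j(\cdot,\sigma(H_0);H_0)$ has a minimizer, and its infimum outside any neighborhood of that minimizer exceeds the minimum.
3. $J$ is nonsingular and $\gamma>0$.

Such an $H_0$ may be asymmetric, heteroscedastic or discrete. Let $\mathcal H_\epsilon(H_0)$ consist of the distributions $(1-\epsilon)H_0+\epsilon H^*$, with $H^*$ arbitrary on $\{|\mathbf x|\le\kappa\}$, and their images under all shifts $y\mapsto y+\mathbf x'\beta$. By the *normal model* we mean that $y=\mathbf x'\beta_0+\sigma_0\varepsilon$ with $\sigma_0>0$, that $\varepsilon$ is standard normal and independent of $\mathbf x$, that $|\mathbf x|\le\kappa$, and that $E\mathbf x\mathbf x'$ is nonsingular.

**PROPOSITION 1.** *If $H_0$ is nondegenerate and $\epsilon$ is sufficiently small, the MM-estimate of Section 2 satisfies* A1–A3 *on $\mathcal H_\epsilon(H_0)$. The normal model is nondegenerate.*

REMARK 2. Unbounded designs and arbitrary leverage points can be handled by first discarding the observations with $|\mathbf x|>\kappa$, provided the truncated central model is nondegenerate and $\epsilon$ is small. Given their number, the remaining observations are a sample from a contamination of that model, of size at most $\epsilon/[(1-\epsilon)H_0(|\mathbf x|\le\kappa)]$. Their number exceeds a fixed multiple of $n$ except with exponentially small probability. The target is then the MM-functional of the truncated distribution.

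**4.2. Smooth functions of means.** Let $Z$ range over a bounded subset of a Euclidean space and let $\theta=F(EZ)$. Suppose that $F$ is real analytic near a compact set containing the possible means, and that the asymptotic variance is bounded away from zero. Take $\psi(z,(\mu,\theta))=(z-\mu,\ F(\mu)-\theta)$. Then A1 and A2 are immediate, and A3 follows from Hoeffding's inequality. This covers nondegenerate variances, correlations and least squares coefficients of bounded data, including lattice data.

## 5. Asymptotic properties of the complex bootstrap

The first theorem states that $\hat C(\theta)$ is uniformly distributed up to an exponentially small error in total variation, and that this costs nothing to first order.

**THEOREM 1 (Exponential accuracy).** *Assume* A1–A3 *and* (3.1).

(i) *There are $C,c>0$, depending only on $d$, the constants in* A1–A3 *and the sequence $U_n$, such that*

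$$
\big|P_H\big(\hat C(\theta(H))\in\mathcal E\big)-\operatorname{Leb}(\mathcal E)\big|\le Ce^{-cm}
$$

*for all $H\in\mathcal H$ and all Borel sets $\mathcal E\subset[0,1]$. In particular,*

$$
\sup_{H\in\mathcal H}\ \sup_{0<\alpha<1}\ \big|P_H(\theta(H)<\hat q_\alpha)-\alpha\big|\le Ce^{-cm}.
$$

(ii) *With $\Phi$ the standard normal distribution function, $\sup_s|\hat C(\hat\theta+s\hat\gamma/\sqrt n)-\Phi(s)|\to0$ in probability, uniformly over $\mathcal H$. For each fixed $\alpha$, again uniformly over $\mathcal H$,*

$$
\hat q_\alpha=\hat\theta+\Phi^{-1}(\alpha)\,\hat\gamma/\sqrt n+o_P(n^{-1/2}).
$$

With $m=n$, about $n\log n$ replicates give error $Ce^{-cn}$. With $m=\log^2n$, about $\log^3n$ replicates already give an error smaller than every power of $n$.

The next theorem applies to all methods, whatever their cost or efficiency.

**THEOREM 2 (The exponential order is optimal).** *Let $H_0$ be the normal model, let $\epsilon>0$ be sufficiently small, and let $\theta$ be a coordinate of the MM-functional of Section 2. There is a finite constant $C$ with the following property. If $q_n$ are statistics, possibly randomized, that converge in probability to $\theta(H)$ for each $H\in\mathcal H_\epsilon(H_0)$, then for every $\alpha\in(0,1)$ and all large $n$,*

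$$
\sup_{H\in\mathcal H_\epsilon(H_0)}\big|P_H(\theta(H)<q_n)-\alpha\big|\ge e^{-Cn}.
$$

Thus the best uniform coverage error on these neighborhoods is $\exp(-\Theta(n))$, and this order is attained by limits that give intervals of the usual asymptotic length. In contrast with the case of a bounded mean, consistent limits with exact coverage do not exist.

## 6. Robustness properties of the complex bootstrap

Singh (1998) defined the breakdown point of an estimated quantile as the smallest fraction of contamination that can make it unbounded. By construction, $|\hat q_\alpha-\hat\theta|\le1$ for every sample, every level and every outcome of the randomization. Hence each $\hat q_\alpha$ has exactly the breakdown point of $\hat\theta$, whatever the leverage of the outliers. For MM-estimates with $b=1/2$ and designs in general position, this tends to $1/2$ [Yohai (1987)].

This protection comes from the window $I$, in which the constant 1 could be replaced by any fixed positive number. Theorem 1 shows that the window is compatible with the optimal order of accuracy.

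## 7. Some concluding remarks

Our results concern rates. We have not optimized the constants or run simulations, and we make no claim about small samples. The limits are randomized, and the randomization moves them by roughly $1/U$ standard errors, which tends to zero slowly. Their agreement with the usual limits is proved only to first order and at fixed levels. Whether exponential accuracy can be combined with second-order agreement of the endpoints remains open.

The iterated bootstrap needs only finitely many derivatives and moments, whereas we need a bounded analytic score. In particular, Tukey's bisquare loss is not covered, and unbounded designs are covered only through Remark 2. Finally, the limits refer to $\theta(H)$. Covering the coefficient of the uncontaminated model under asymmetric contamination requires an additional allowance for asymptotic bias.

## APPENDIX

**Proofs.** Until the end of the proof of Theorem 1, $C$ and $c$ denote positive constants with the dependence stated there. The letter $A$ denotes any quantity of the form $\exp(CU^4)$. All three may change from line to line. By (3.1), $A=n^{o(1)}$ and $A=o(e^{U^5})$. We take $n$ large, since finitely many $n$ can be absorbed into $C$.

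Fix $H$. Let $\mathcal F$ be the set of pairs $f=(f_1,f_2)$ of holomorphic maps from the ball in A1 to $\mathbb C^d$ and $\mathbb C^{d\times d}$, each bounded by $3K^2$. Put

$$
X_z=\big(\psi(z,\cdot),(\psi\psi')(z,\cdot)\big),\qquad \mu=E_HX_Z,
$$

$$
[f]_{\mathbf t}=\big(f_1(\mathbf t),\nabla f_1(\mathbf t),f_2(\mathbf t)\big),\qquad \delta(f)=\big|[f-\mu]_\tau\big| .
$$

Let $\gamma_f(\mathbf t)$ be the principal square root of (2.1) with $J=\nabla f_1(\mathbf t)$ and $\Sigma=f_2(\mathbf t)$.

**LEMMA 1.** *Under* A1 *and* A2 *there are $r\in(0,1)$ and $\eta>0$, depending only on $K$ and $d$, with the following properties. Call $f\in\mathcal F$ regular if $\delta(f)\le\eta$, and let $f$ be regular.*

(a) *The map $f_1$ has exactly one zero $\mathbf t_f$ in the ball $|\mathbf t-\tau|\le r$. On this ball, $\|\nabla f_1(\mathbf t)^{-1}\|\le2K$ and $|\mathbf t-\mathbf t_f|\le2K|f_1(\mathbf t)|$. Newton's method, started within $r/4$ of $\tau$, stays in the ball and has error at most $2^{-2^j}$ after $j$ steps.*

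(b) *On this ball, $|\mathbf e'\mathbf t-\theta|\le\gamma/10$, $|\gamma_f(\mathbf t)^2/\gamma^2-1|\le1/10$, and $\gamma_f(\cdot)$ is $C$-Lipschitz.*

(c) *Write $\theta_f=\mathbf e'\mathbf t_f$ and $\gamma_f=\gamma_f(\mathbf t_f)$. If $f+h$ is regular and $\Delta=[h]_{\mathbf t_f}$, then $|\theta_{f+h}-\theta_f|+|\gamma_{f+h}-\gamma_f|\le C|\Delta|$ and*

$$
\big|\theta_{f+h}-\theta_f+\mathbf e'\nabla f_1(\mathbf t_f)^{-1}h_1(\mathbf t_f)\big|\le C|\Delta|^2 .
$$

(d) *If $f+wh$ is regular for all $|w|<3$, then $(\theta_{f+wh},\gamma_{f+wh})$ is holomorphic in $w$. Its derivative at $0$ is a linear function of $[h]_{\mathbf t_f}$ whose coefficients depend only on $f$.*

PROOF. By Cauchy's estimates, $\mathbf t\mapsto[f]_{\mathbf t}$ is $L$-Lipschitz on $|\mathbf t-\tau|\le1/(2K)$, with $L$ depending only on $K$ and $d$. Choose $r\le1/(2K)$ and $\eta$ so that $K(\eta+Lr)\le1/2$ and $2K\eta\le r/4$.

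On the ball of radius $r$, the matrix $J^{-1}\nabla f_1$ is within $1/2$ of the identity. So $\mathbf t\mapsto\mathbf t-J^{-1}f_1(\mathbf t)$ is a contraction with factor $1/2$ that moves $\tau$ by at most $r/8$. This gives the unique zero, the two bounds in (a), and $|\mathbf t_f-\tau|\le r/4$. A Newton step turns an error $\omega$ into an error of at most $KL\omega^2\le\omega^2/r$. The initial error is at most $r/2$, and (a) follows.

On the ball, $[f]_{\mathbf t}$ is within $\eta+Lr$ of $[\mu]_\tau$. Near that point, $\gamma_f(\mathbf t)$ is a holomorphic and $C$-Lipschitz function of $[f]_{\mathbf t}$, by A2. Decreasing $r$ and then $\eta$ gives (b).

For (c), apply (a) to $f+h$ at $\mathbf t_f$ to get $|\mathbf t_{f+h}-\mathbf t_f|\le2K|\Delta|$. This gives the first bound. The second follows from the Taylor expansion

$$
0=h_1(\mathbf t_f)+(\nabla f_1+\nabla h_1)(\mathbf t_f)(\mathbf t_{f+h}-\mathbf t_f)+O(|\Delta|^2).
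$$

Part (d) follows from the holomorphic implicit function theorem and the chain rule. ∎

Write $\hat f=n^{-1}\sum_iX_{Z_i}$ and $f^W=n^{-1}\sum_iW_iX_{Z_i}$. Let $\mathcal D$ be the event that $\delta(\hat f)\le\eta/2$ and that $\hat\tau$ is a real zero of $\hat f_1$ with

$$
|\hat\tau-\tau|\le\min\{r/4,\ \eta/(8L)\}.
$$

By A3 and Hoeffding's inequality, $P(\mathcal D^c)\le Ce^{-cn}$. On $\mathcal D$ we have $\hat\tau=\mathbf t_{\hat f}$, $c\le\hat\gamma\le C$ and $\theta\in I$. We also have

$$
\delta(f^W)\le3\eta/4+|S|/\sqrt n. \tag{A.1}
$$

If $\mathcal D$ holds and $f^W$ is regular, Lemma 1 shows that (3.3) holds and that

$$
|\theta^W-\theta_{f^W}|+|\gamma^W-\gamma_{f^W}|\le C2^{-n}. \tag{A.2}
$$

**LEMMA 2.** *Let $F$ be entire and let $\bar F=\sup_{|T|\le4\sqrt n}|F(T)|$. Then*

$$
\big|E\big[1_{\mathcal D}\,E_*F(T_W(\theta))\big]-F(0)\big|\le C\bar Fe^{-cn}.
$$

PROOF. Put $G(f)=F(\sqrt n(\theta-\theta_f)/\gamma_f)$ if $f$ is regular, and $G(f)=0$ otherwise. Then $|G|\le\bar F$. Define

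$$
f^{(i)}=\frac1n\Big(\sum_{l\le i}W_lX_{Z_l}+\sum_{l>i}W_l\,\mu\Big),\qquad 0\le i\le n .
$$

Fix $i\ge1$ and let $f^\circ$ be $f^{(i)}$ with its $i$th term deleted. Then

$$
f^{(i)}=f^\circ+W_iX_{Z_i}/n,\qquad f^{(i-1)}=f^\circ+W_i\,\mu/n,
$$

and $f^\circ$ is independent of $(W_i,Z_i)$. The vector $[f^\circ]_\tau$ is a sum of independent terms of size $O(1/n)$ and has mean $(1-1/n)[\mu]_\tau$. Hence $P(\delta(f^\circ)>\eta/2)\le Ce^{-cn}$.

Condition on $f^\circ$ with $\delta(f^\circ)\le\eta/2$. For $h=X_z$ or $h=\mu$, the pair $f^\circ+wh/n$ is regular for all $|w|<3$. By (3.2) and Lemma 1(d), the average of $G(f^\circ+W_ih/n)$ over $W_i$ equals $G(f^\circ)$ plus a linear function of $[h]_{\mathbf t_{f^\circ}}$. Since $E[X_{Z_i}]_{\mathbf t}=[\mu]_{\mathbf t}$, the conditional expectations of $G(f^{(i)})$ and $G(f^{(i-1)})$ are *equal*. Summing over $i$ gives

$$
|EG(f^W)-EG(f^{(0)})|\le Cn\bar Fe^{-cn}.
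$$

Both $f^W$ and $f^{(0)}$ are regular except with probability $Ce^{-cn}$. The pair $f^{(0)}$ is a multiple of $\mu$. When it is regular its zero is therefore $\tau$, and $G(f^{(0)})=F(0)$.

Finally, $|T_W(\theta)|\le3\sqrt n$ on $\mathcal D$ by (3.3), and $|F'|\le\bar F$ on that disc. By (A.2), $|F(T_W(\theta))-G(f^W)|\le C\bar F\sqrt n\,2^{-n}$ when $\mathcal D$ holds and $f^W$ is regular. Combining these bounds proves the lemma. ∎

For an entire function $\chi$, put $\|\chi\|=\sup_{u\in\mathbb C,\,|u|\le2U}|\chi(u)|$ and

$$
\mathcal I\chi(v)=\frac1{2\pi}\int_{-U}^Ue^{-\mathrm iuv}\Big(1-\frac{|u|}U\Big)^3\chi(u)\,du .
$$

**LEMMA 3.** *We have $\mathcal I\chi=\chi(0)k+R$, where $\int R=0$ and $|R(v)|\le CU\|\chi\|(1+|v|)^{-3}$ for real $v$.*

PROOF. The function $R$ is the inverse Fourier transform of

$$
q(u)=(1-|u|/U)_+^3\,(\chi(u)-\chi(0)).
$$

The second factor vanishes at $0$, so $q$ is continuously differentiable on $\mathbb R$. On $(-U,0)$ and $(0,U)$, Cauchy's estimates bound $q$ and its first three derivatives by $C\|\chi\|$. Thus $q''$ has total variation at most $CU\|\chi\|$. Three integrations by parts give the bound for $|v|\ge1$, and the bound for $|v|\le1$ is immediate. Fourier inversion gives $\int R=q(0)=0$. ∎

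We now study the replicates given the data. Put $\zeta=\hat\gamma/\gamma^W$ and

$$
Y=T_W(t)-s=s(\zeta-1)-\zeta\sqrt n\,(\theta^W-\hat\theta)/\hat\gamma .
$$

For $j=0,1$, define

$$
\chi_j(u)=e^{-u^2/2}\Big\{1+\frac1B\sum_{\nu=1}^B\frac{\zeta_\nu^je^{\mathrm iuY_\nu}-1}{\ell_\nu}\Big\},\qquad
\bar\chi_j(u)=e^{-u^2/2}E_*\big[\zeta^je^{\mathrm iuY}\big].
$$

These functions depend on $s$, and $|s|\le\sqrt n$ for $t\in I$. Given the data, the mean of $\chi_j$ is $\bar\chi_j$.

**LEMMA 4.** *On $\mathcal D$, for $j=0,1$ and all $|s|\le\sqrt n$,*

$$
\|\chi_j\|\le A,\qquad \|\bar\chi_j-1\|\le A\,\frac{1+|s|}{\sqrt n},\qquad |\bar\chi_j(0)-1|\le\frac C{\sqrt n}.
$$

*There is also an event $\mathcal G\subset\mathcal D$, with $P(\mathcal D\setminus\mathcal G)\le e^{-m}/n$, on which $\|\chi_j-\bar\chi_j\|\le U^{-3}$ for all these $j$ and $s$.*

PROOF. Put $\xi_i=\mathbf e'\hat J^{-1}\psi(Z_i,\hat\tau)/\hat\gamma$. These numbers are real and bounded by $C$, and $\sum_i\xi_i^2=n$. Let $Y^\circ=n^{-1/2}\sum_i(W_i-1)\xi_i$. We claim that for every $\mathbf W$,

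$$
|\zeta-1|\le C\,\frac{1+|S|}{\sqrt n},\qquad |Y|+|Y^\circ|\le C(1+|S|),\qquad |Y-Y^\circ|\le C\,\frac{(1+|s|)(1+|S|)^2}{\sqrt n}. \tag{A.3}
$$

We always have $|Y^\circ|\le C|S|$ and $|\zeta|\le2$. If $|S|\le\eta\sqrt n/4$, then $f^W$ is regular by (A.1). In this case (A.3) follows from (A.2) and Lemma 1(c), applied with $f=\hat f$ and $|\Delta|=|S|/\sqrt n$. If $|S|>\eta\sqrt n/4$, it follows from the bound $|Y|\le C\sqrt n$, which (3.3) and the reset rule guarantee.

Hoeffding's lemma gives $E_*e^{\lambda|S|}\le Ce^{C\lambda^2}$ for $\lambda>0$. With (A.3), this yields $|E_*\zeta-1|\le C/\sqrt n$ and, for $|u|\le2U$,

$$
E_*\big|\zeta^je^{\mathrm iuY}-e^{\mathrm iuY^\circ}\big|\le A(1+|s|)/\sqrt n .
$$

By (3.2),

$$
E_*e^{\mathrm iuY^\circ}=\prod_{i=1}^n\Big(1+\frac{\mathrm iu\xi_i}{\sqrt n}\Big)e^{-\mathrm iu\xi_i/\sqrt n}=\exp\big\{u^2/2+O(U^3/\sqrt n)\big\}.
$$

This proves both statements about $\bar\chi_j$.

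By (3.4) and Hoeffding's lemma, $\ell\ge A^{-1}\exp(U^2|S|/\sqrt D)$. Since $U\to\infty$, this exponential in $|S|$ dominates $(1+|S|)e^{CU|S|}$. By (A.3), each function

$$
(u,s)\mapsto e^{-u^2/2}\,(\zeta_\nu^je^{\mathrm iuY_\nu}-1)/\ell_\nu
$$

is therefore bounded by $A$ and is $A$-Lipschitz on $\{|u|\le2U,\ |s|\le\sqrt n\}$. In particular, $\|\chi_j\|\le A$.

Cover this set by a net of at most $A\sqrt n$ points, fine enough that passing to the nearest net point changes $\chi_j-\bar\chi_j$ by at most $U^{-3}/2$. By Hoeffding's inequality, the conditional probability of a deviation above $U^{-3}/2$ at some net point is at most $A\sqrt n\exp(-B/A)$. For large $n$ we have $B/A\ge3m$. Since $m\ge\log n$, this probability is at most $e^{-m}/n$. ∎

**LEMMA 5.** *On $\mathcal G$ the function $M$ is proper. Moreover, for $|s|\le n^{1/4}$,*

$$
\int|p_t(v)-k(v-s)|\,dv\le C/U. \tag{A.4}
$$

PROOF. Put $p^{(j)}(v)=\operatorname{Re}\mathcal I\chi_j(v-s)$, so that $p^{(0)}=p_t$. Apply Lemma 3 to the last two terms of

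$$
\chi_j=1+(\bar\chi_j-1)+(\chi_j-\bar\chi_j).
$$

By Lemma 4 and (3.5), the last term contributes at most $Ck/U$ in absolute value. The middle term contributes $O(n^{-1/2})k$ plus a remainder of integral zero. Thus

$$
p^{(j)}(v)=k(v-s)\{1+O(1/U)\}+R_j(v), \tag{A.5}
$$

uniformly in $v$ and $|s|\le\sqrt n$, where

$$
\int R_j=0,\qquad |R_j(v)|\le A\,\frac{1+|s|}{\sqrt n}\,(1+|v-s|)^{-3}.
$$

If $|s|\le n^{1/4}$, then $|R_j(v)|\le An^{-1/4}k(v-s)$ by (3.5). This proves (A.4) and shows that $p^{(j)}>0$ in this range.

We next show that, for all $|s|\le\sqrt n$ and every bounded function $h>0$ satisfying $|h'(v)|\le4Uh(v)/(1+|v|)$,

$$
\int h\,p^{(j)}>0. \tag{A.6}
$$

Only the case $|s|>n^{1/4}$ remains. Let $N=\{v:|v-s|\le n^{1/8}\}$. Outside $N$ we have $|R_j(v)|\le An^{-1/8}k(v-s)$, so $p^{(j)}>0$ there. On $N$ we have $|v|\ge n^{1/4}/2$, and hence $h(v)=h(s)\{1+O(Un^{-1/8})\}$. Also $\int|R_j|\le A$ and

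$$
\Big|\int_NR_j\Big|=\Big|\int_{N^c}R_j\Big|\le An^{-1/4}.
$$

It follows that $|\int_NhR_j|\le An^{-1/8}h(s)=o(1)h(s)$. The first term of (A.5) contributes $\{1+o(1)\}h(s)$ to $\int_Nh\,p^{(j)}$. These estimates are uniform in $h$ and $s$, and (A.6) follows.

Take $h(v)=U\Lambda'(U(a-\operatorname{asinh}v))$ and $\tilde h(v)=h(v)/\sqrt{1+v^2}$. Since $|\Lambda''|\le\Lambda'$, both satisfy the hypothesis of (A.6). Using $\partial T_\nu/\partial s=\zeta_\nu$ and integrating by parts, we obtain

$$
\frac{\partial M}{\partial a}=\int h\,p^{(0)}>0,\qquad \frac{\partial M}{\partial s}=-\int\tilde h\,p^{(1)}<0 .
$$

These operations are justified because, by Lemma 3, $g(v-T)$ and $g'(v-T)$ are $O((1+v^2)^{-1})$ locally uniformly in complex $T$. Finally, $\int p_t=\chi_0(0)=1$, so $M(t,\cdot)$ increases from 0 to 1. ∎

PROOF OF THEOREM 1. Let $N_1$ have density $k_1$, and let $N_2$ be an independent logistic variable. For a Borel set $\mathcal E\subset[0,1]$, put

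$$
h_{\mathcal E}(v)=P\big(M_0(\operatorname{asinh}v+N_2/U)\in\mathcal E\big),\qquad F(T)=\int h_{\mathcal E}(v)\,g(v-T)\,dv .
$$

When $v$ is drawn from $g$, the variable $\operatorname{asinh}v+N_2/U$ has the continuous distribution function $M_0$. Hence $F(0)=\operatorname{Leb}(\mathcal E)$. By Lemma 3 with $\chi(u)=e^{\mathrm iuT-u^2/2}$, the function $F$ is entire and $|F(T)|\le Ae^{2U|T|}$. In particular, $\bar F\le e^{o(n)}$ uniformly in $\mathcal E$.

Condition on the data and the replicates, and suppose that $\mathcal G$ holds. Then $\theta\in I$, and by Lemma 5, $\hat a(\theta)$ has distribution function $M(\theta,\cdot)$. So the conditional probability that $\hat C(\theta)\in\mathcal E$ is $\int h_{\mathcal E}\,p_\theta$. On all of $\mathcal D$ we have $\int|p_\theta|\le A\le n$, by Lemmas 3 and 4. Therefore

$$
P(\hat C(\theta)\in\mathcal E)=E\Big[1_{\mathcal D}\int h_{\mathcal E}\,p_\theta\Big]+O(e^{-cm}).
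$$

By (3.6), the mean of $\int h_{\mathcal E}\,p_\theta$ given the data is $\operatorname{Re}E_*F(T_W(\theta))$. Lemma 2 now gives the first bound in (i). The second follows because $\theta<\hat q_\alpha$ if and only if $\hat C(\theta)<\alpha$.

For (ii), fix $s$ and let $t=\hat\theta+s\hat\gamma/\sqrt n$. On $\mathcal G$, this point lies in $I$ for large $n$. By (A.4), the conditional law of $\hat a(t)$ is within $C/U$ in total variation of the law of

$$
\operatorname{asinh}(s+N_1/U)+N_2/U .
$$

Thus $\hat a(t)\to\operatorname{asinh}s$ in probability, uniformly in $H$. Also $M_0(a)\to\Phi(\sinh a)$ uniformly in $a$, by Pólya's theorem. Hence $\hat C(t)\to\Phi(s)$ in probability, uniformly in $H$. Monotonicity of $\hat C$ gives uniformity in $s$ and convergence of the standardized quantiles. Since $\hat\gamma\le C$ on $\mathcal D$, this proves (ii). ∎

PROOF OF PROPOSITION 1. By regression equivariance we may ignore the shifts. For complex parameters near real ones with positive scale, each residual has the form $u+\omega$ with $u$ real and $|\omega|\le1$. The scale stays in a compact subset of $\{\sigma\ne0:|\arg\sigma|\le\pi/8\}$. Hence

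$$
\operatorname{Re}\{(u+\omega)^2/\sigma^2\}\ge cu^2-C .
$$

It follows that (2.2) is bounded, uniformly in $z$, on a complex neighborhood of any real parameter with positive scale. In particular, A1 and A2 hold at $H_0$. Let $r$ and the notion of regularity be those of Lemma 1 at $H_0$.

For a distribution $P$ on $\mathcal Z$, put

$$
\varrho(P)=\sup_{j,\beta,\sigma}|L_j(\beta,\sigma;P)-L_j(\beta,\sigma;H_0)|.
$$

Since $u\rho_j'(u)$ is bounded, $L_j$ is Lipschitz in $\log\sigma$, uniformly in $\beta$ and $P$. Let $\varrho(P)\to0$. The first nondegeneracy condition gives $\sigma(P)\to\sigma(H_0)$, with $\inf_\beta L_0(\beta,\sigma(P);P)=b$. The second then shows that minimizers of $L_0$ and $L_1$ exist and that all of them converge to those at $H_0$. Thus $\tau(P)\to\tau(H_0)$, and $\tau(P)$ is a zero of $E_P\psi$.

For $H=(1-\epsilon)H_0+\epsilon H^*$ we have $\varrho(H)\le\epsilon$. So A1 and A2 hold uniformly for small $\epsilon$, by continuity. Moreover, $E_HX_Z$ is regular, and therefore

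$$
\tau(H)\text{ is the only zero of }E_H\psi\text{ within distance }r\text{ of }\tau(H_0). \tag{A.7}
$$

Each function $\rho_j((y-\mathbf x'\beta)/\sigma)$ is a mixture of indicators of sets $\{|y-\mathbf x'\beta|>u\}$, and these sets form a Vapnik–Chervonenkis class. So, except with probability $Ce^{-cn}$, the empirical distribution has $\varrho\le2\epsilon$ and, by Hoeffding's inequality, $\hat f$ is regular. For small $\epsilon$ this implies $\hat\tau=\mathbf t_{\hat f}$. Lemma 1(a) then gives

$$
|\hat\tau-\tau(H)|\le C\Big|\frac1n\sum_i\psi(Z_i,\tau(H))\Big| .
$$

Another application of Hoeffding's inequality gives A3.

Consider now the normal model. The expectation $E\rho_j((\sigma_0\varepsilon-u)/\sigma)$ is even in $u$ and strictly increasing in $|u|$. At $u=0$ it decreases strictly from 1 to 0 as $\sigma$ increases. This gives the first nondegeneracy condition. The Paley–Zygmund inequality gives $P(|\mathbf x'\beta|\ge c|\beta|)\ge c$ for all $\beta$, and the second condition follows.

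By symmetry, $J$ is block diagonal. With $\sigma=\sigma(H_0)$ and $u=\sigma_0\varepsilon/\sigma$, the blocks of $-\sigma J$ are

$$
E\rho_1''(u)\,E\mathbf x\mathbf x',\qquad E[u\rho_0'(u)],\qquad E\rho_0''(u)\,E\mathbf x\mathbf x' .
$$

They are positive definite, since $E\rho_j''(u)=E[u\rho_j'(u)]/Eu^2>0$. Finally, $\gamma^2$ is a positive multiple of a diagonal entry of $(E\mathbf x\mathbf x')^{-1}$. ∎

PROOF OF THEOREM 2. We construct an analytic path of signed measures along which $\beta=0$ always solves the estimating equations. At the start of the path this solution is the MM-functional, and at the end it is not.

Let $\theta$ be the $j$th coordinate of $\beta$. Let $P_0$ and $P_1$ be the normal models with coefficients $0$ and $\beta_1=R\,\mathbf e_1+\mathbf e_j$, where $\mathbf e_1,\mathbf e_j$ are coordinate vectors and $R>0$ will be large. Put $Q=(P_0+P_1)/2$. For a small $\epsilon_1\in(0,\epsilon/3]$, define $\sigma_1$ by

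$$
(1-\epsilon_1)E\rho_0(\sigma_0\varepsilon/\sigma_1)+\epsilon_1=b .
$$

Fix $\epsilon_1$ so small that $|\sigma_1-\sigma(P_0)|\le r/2$, with $r$ as in (A.7). For $0\le\lambda\le1$, set

$$
\mathbf t_\lambda=(0,\sigma_1,\lambda\beta_1),\qquad w_\lambda=\epsilon_1+\lambda(1-2\epsilon_1),\qquad \bar P_\lambda=(1-w_\lambda)P_0+w_\lambda P_1 ,
$$

$$
\phi_\lambda(z)=\binom{1}{\psi(z,\mathbf t_\lambda)},\qquad \Gamma_\lambda=E_Q\,\phi_\lambda\phi_\lambda',\qquad \mathbf g_\lambda=\binom{0}{E_{\bar P_\lambda}\psi(Z,\mathbf t_\lambda)} .
$$

The matrix $\Gamma_\lambda$ is nonsingular. Indeed, since $c_0<c_1$, for each fixed $u$ the four functions

$$
1,\qquad \rho_1'(y/\sigma_1),\qquad \rho_0((y-u)/\sigma_1),\qquad \rho_0'((y-u)/\sigma_1)
$$

of $y$ are linearly independent. Under $Q$, the response has a positive density given $\mathbf x$, and $E\mathbf x\mathbf x'$ is nonsingular. So no nontrivial linear combination of the entries of $\phi_\lambda$ vanishes $Q$-almost surely.

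Define the signed measure

$$
H^\lambda(dz)=\bar P_\lambda(dz)-\phi_\lambda(z)'\Gamma_\lambda^{-1}\mathbf g_\lambda\;Q(dz).
$$

It has total mass 1, and $\int\psi(z,\mathbf t_\lambda)H^\lambda(dz)=0$.

We examine the endpoints as $R\to\infty$. Write $u=\sigma_0\varepsilon/\sigma_1$. At $\lambda=0$, the score tends to $(0,1-b,0)$ under $P_1$. Symmetry and the definition of $\sigma_1$ then give $\mathbf g_0\to0$. Also $\Gamma_0\ge\frac12E_{P_0}\phi_0\phi_0'$, which is positive definite and does not depend on $R$.

At $\lambda=1$, the score tends to

$$
(\rho_1'(u)\mathbf x,\ 1-b,\ 0)\ \text{ under }P_0,\qquad (0,\ \rho_0(u)-b,\ \rho_0'(u)\mathbf x)\ \text{ under }P_1 .
$$

Hence $\mathbf g_1\to0$. The limit of $\Gamma_1$ is nonsingular: a linear relation valid under $P_1$ can involve only the first block of the score, and no nontrivial relation of that kind holds under $P_0$.

We can therefore fix $R$ so that $\sup_z|\phi_\lambda'\Gamma_\lambda^{-1}\mathbf g_\lambda|\le\epsilon_1$ at $\lambda=0$ and $\lambda=1$. Choose $\lambda_0\in(0,\epsilon_1]$ so that this supremum is at most $2\epsilon_1$ on $[0,\lambda_0]$ and $\lambda_0|\beta_1|\le r/2$. For $0\le\lambda\le\lambda_0$,

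$$
H^\lambda\ge(1-w_\lambda-\epsilon_1)P_0+(w_\lambda-\epsilon_1)P_1\ge(1-\epsilon)P_0 .
$$

So $H^\lambda\in\mathcal H_\epsilon(H_0)$. By (A.7), $\tau(H^\lambda)=\mathbf t_\lambda$, and hence $\theta(H^\lambda)=0$. In the same way $H^1\ge(1-\epsilon)P_1$, so $H^1\in\mathcal H_\epsilon(H_0)$. By (A.7) and equivariance, $\theta(H^1)\ge1-r>0$.

The density $dH^\lambda/dQ$ extends holomorphically in $\lambda$ to a neighborhood of the closure of a bounded convex domain $O\supset[0,1]$. It is bounded there uniformly in $z$. This follows from the bound on (2.2) in the preceding proof and from the invertibility of $\Gamma_\lambda$ on $[0,1]$. Consequently,

$$
\pi_n(\lambda)=\int P(q_n>0\mid z_1,\dots,z_n)\prod_{i=1}^nH^\lambda(dz_i)-\alpha
$$

is holomorphic there and bounded by $C_1^n$, for a constant $C_1>1$ that does not depend on $q_n$ or $\alpha$.

Let $\delta_n$ be the supremum in the statement of the theorem. Then $|\pi_n|\le\delta_n$ on $[0,\lambda_0]$, while consistency at $H^1$ gives $\pi_n(1)\to1-\alpha$. Let $\omega>0$ be the harmonic measure of $[0,\lambda_0]$ in $O\setminus[0,\lambda_0]$, seen from the point 1. The two-constants theorem [Ransford (1995), Section 4.3] bounds the subharmonic function $\log|\pi_n|$ at 1 by the average of its two boundary bounds with weights $\omega$ and $1-\omega$. That is,

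$$
|\pi_n(1)|\le\delta_n^{\,\omega}\,C_1^{\,n(1-\omega)} .
$$

Since the left side tends to $1-\alpha>0$, we obtain $\delta_n\ge C_1^{-n/\omega}$ for all large $n$. ∎
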